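# Exact honest length for complier effects when the first stage chooses the target

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective strength $n\mu^2/\kappa$ of a transported complier effect depends on the target population, through its first stage $\mu$ and the Kish dispersion $\kappa$ of its weights. This paper asks which target an experiment can describe most precisely when the target must be chosen from the experiment's own noisy first stage. In uniform finite-cell designs with weak cellwise first stages, we determine the minimax expected length of honest confidence sets, including the leading constant, over all selection rules that do not use outcomes. If each cell is weighted by a function $\omega$ of its first-stage statistic, the Kish dispersion must be replaced by $\mathbb E\omega^2+r^2\mathbb E\omega'^2$, where $r$ measures endogeneity. The best target is a smoothed posterior mean of cell compliance, given by a linear differential equation. A leave-one-out score inversion attains the bound without knowing the distribution of first stages. Linear weights and posterior-mean compliance weights can each lose an unbounded factor against it.

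## 1 Introduction

An encouragement experiment can be weak for one population and strong for another. For a target fixed in advance, CausalSmith [2026] shows that honest confidence sets for the complier effect have minimax expected length of order $\min\{1,t^{-1/2}\}$, where $t=n\mu^2/\kappa$. As a function of the transport weight, $t$ is largest when the weight is proportional to the conditional complier share. This suggests reporting the effect for a population tilted towards the cells that respond to encouragement.

With weak first stages, those cells are not known. Each of $k$ cells supplies a statistic $U\approx a+\xi$, where $a\ge0$ is the cell's standardized complier share and $\xi$ is standard normal. A target built from these statistics is partly built from noise, and that noise is correlated with the outcomes. We ask how much precision can honestly be gained, and which target gains it.

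The answer is a correction to Kish's formula. Give each cell the weight $\omega(U)$, normalized to have mean one. The effective strength of this learned target is

$$
t^{\mathrm{learned}}=\frac{n\mu^2}{\kappa+r^2\,\mathbb E\,\omega'(U)^2},
$$

where $r$ is the worst-case correlation between first-stage noise and the structural residual. With unrestricted bounded outcomes, $r=1$. Theorems 2 and 3 show that the added term is exactly the price of selection.

Theorem 1 shows that the corrected strength is maximized by

$$
\omega_r=\arg\min_\omega\ \mathbb E\big[(\omega(U)-a)^2+r^2\omega'(U)^2\big].
$$

This function is nonnegative, so it defines a population.

The main result is that no other way of choosing the target does better. The lower bound covers sample splitting, cross-fitting, pretesting, ranking of cells, and randomized choices. Its proof constructs small effect heterogeneity that moves the complier effect of any moderately dispersed target by the same amount while being as hard to detect as possible. Theorem 4 attains the bound from the sample alone, and Theorem 5 measures the losses of the standard weights.

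Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the lower bound and the score inversion, and Section 5 learns the weighting rule. Section 6 compares rules and states limitations. Proofs are in the appendices.

## 2 Related work

### 2.1 Comparison with the closest results

CausalSmith [2026] supplies the design, the estimand and the length criterion. Its target does not depend on the source data, and its bounds match in order. Here the target is an output of the procedure, and the bounds match in the constant.

Joffe and Brensinger [2003], Huntington-Klein [2020] and Coussens and Spiess [2021] weight observations by compliance. Coussens and Spiess derive the best known weights, and they use cross-fitting to cover an estimand that varies with the sample. We adopt that notion of coverage. Abadie et al. [2024] select groups by their estimated first stages. Our bound concerns optimality among all learned targets when no cell's compliance can be estimated consistently.

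Leaving one observation out is the device of Angrist et al. [1999], which Mikusheva and Sun [2022] use under weak identification. For a linear rule $\omega$, our statistic is a jackknife score, and the derivative term is the familiar many-instrument variance term. Evdokimov and Kolesár [2018], Yap [2024] and Vestre [2026] allow heterogeneous effects, for estimands of the two-stage least squares or jackknife type. We optimize over the estimand as well.

The closest efficiency result is Zhang [2005]. It gives information bounds for a prescribed sum of functions of observations and latent parameters, and establishes efficiency of the estimators of Robbins [1988]. Theorem 2(b), which concerns one fixed rule, is an analogue for honest confidence sets. Theorem 2(a) must also handle weights that depend arbitrarily on all cells at once.

Choosing a population for precision without consulting outcomes follows Crump et al. [2009]. Andrews et al. [2024] study inference after selecting a winner. The variance $\mathbb E\omega^2+\mathbb E\omega'^2$ appears in Stein [1981]; see also Bellec and Zhang [2021]. Our proofs also use Tweedie's formula [Efron, 2011], the diffuse-prior argument for normal confidence sets [Joshi, 1969], and the integration by parts behind the van Trees inequality [Gill and Levit, 1995].

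## 3 Setup and assumptions

Write $\Theta=[-1,1]$, $\lambda$ for Lebesgue measure, and $\varphi$ for the standard normal density. Fix $\alpha\in(0,1)$, and let $z$ be the standard normal $(1-\alpha/2)$-quantile.

### 3.1 Sampling and instrument structure

**Assumption 1 (Encouragement design).** *We observe $n$ independent copies of $(X,Z,D,Y)$, with $D=D(Z)$ and $Y=Y(D)$. Receipt is binary with $D(0)\le D(1)$, and $Y(0),Y(1)\in[0,1]$. The encouragement $Z$ is a fair coin, independent of $X$ and the potential variables.*

**Assumption 2 (Uniform cells).** *$X$ is uniform on $\{1,\dots,k\}$, where $k=k_n\to\infty$ and $k\log^4k=O(n)$. Every cell has a positive complier share.*

The growth condition includes the range $k=o(\sqrt n)$ of CausalSmith [2026]. Complier shares may be arbitrarily small. Let $\mathcal N_n$ be the class of laws satisfying both assumptions, and put

$$
A=(2Z-1)(2D-1),\qquad B=(2Z-1)(2Y-1).
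$$

Then $\Delta_D(x)=\mathbb E[A\mid X=x]$ is the complier share and $\Delta_Y(x)=\mathbb E[B\mid X=x]$ is the reduced form. They satisfy $|\Delta_Y|\le\Delta_D$.

### 3.2 Targets, procedures, and risk

**Definition 1 (Targets).** *A target is a vector $w\in[0,\infty)^k$ with average one. Its dispersion and complier effect are*

$$
\kappa(w)=\frac1k\sum_xw_x^2,\qquad
\theta(w)=\frac{\sum_xw_x\Delta_Y(x)}{\sum_xw_x\Delta_D(x)}\in\Theta .
$$

This is the complier effect of the source population reweighted by $w$. It is also the effect in any external population with density ratio $w$ that satisfies the transport assumptions of CausalSmith [2026].

**Definition 2 (Honest outcome-blind procedures).** *A procedure returns a target $\hat w$ and a set $C\subseteq\Theta$ with measurable graph, possibly using independent randomization. It is outcome-blind if $\hat w$ depends on the data only through $(X_i,Z_i,D_i)_{i\le n}$. It is honest if*

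$$
\liminf_n\ \inf_{P\in\mathcal N_n}P\{\theta(\hat w)\in C\}\ge1-\alpha .
$$

The set $C$ may use all the data. Outcome-blindness prevents the analyst from choosing a population because of its estimated effect.

Put $\bar m=n/k$ and $a_x=\sqrt{\bar m}\,\Delta_D(x)$, and let $G_n(P)$ be the empirical law of $a_1,\dots,a_k$. The association between receipt and outcome in cell $x$ is $\rho_x=\mathbb E[AB\mid X=x]$.

**Definition 3 (Evaluation class and risk).** *Fix $M>0$ and $\bar\tau,\bar\rho\in(0,1]$. Let $\mathcal G$ be a nonempty, weakly open subset of the probability laws on $[0,M]$, with means bounded away from zero. The evaluation class consists of the $P\in\mathcal N_n$ with*

$$
G_n(P)\in\mathcal G,\qquad |\Delta_Y(x)|\le\bar\tau\Delta_D(x),\qquad|\rho_x|\le\bar\rho\quad\text{for all }x .
$$

*The risk $R_n$ is the supremum of $\sqrt k\,\mathbb E_P\lambda(C)$ over this class. Set*

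$$
\sigma^2=1+2\bar\tau\bar\rho+\bar\tau^2,\qquad r=(\bar\tau+\bar\rho)/\sigma\in(0,1].
$$

These restrictions affect only where length is measured, since coverage is required on all of $\mathcal N_n$. The choice $\bar\tau=\bar\rho=1$ leaves outcomes unrestricted and gives $\sigma=2$ and $r=1$.

### 3.3 The strength of a weighting rule

Let $a\sim G$ and $U=a+\xi$, with $\xi$ an independent standard normal variable. Write $f$ for the density of $U$ and $\hat a(u)=\mathbb E[a\mid U=u]$.

**Definition 4 (Corrected strength).** *For a nonzero, locally absolutely continuous $\omega$ with $\mathbb E[\omega(U)^2+\omega'(U)^2]<\infty$, let*

$$
S_r(\omega,G)=\frac{(\mathbb E[a\,\omega(U)])^2}{\mathbb E[\omega(U)^2+r^2\omega'(U)^2]},
\qquad I_r(G)=\sup_\omega S_r(\omega,G).
$$

Thus $kS_r$ is the index $t^{\mathrm{learned}}$ of the introduction, and $kS_0$ is the uncorrected index $n\mu^2/\kappa$. By Cauchy–Schwarz, $I_0(G)=\mathbb E\,\hat a(U)^2$.

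**Theorem 1 (Optimal rule).** *Let $G\ne\delta_0$ be a law on $[0,M]$, and let $r\in(0,1]$. The functional $\mathbb E[(\omega(U)-a)^2+r^2\omega'(U)^2]$ has a unique minimizer $\omega_r$, which is, up to scale, the unique maximizer of $S_r$. It is smooth, has bounded derivative, and satisfies*

$$
0\le\omega_r\le M,\qquad
\omega_r-r^2\frac{(f\omega_r')'}{f}=\hat a,\qquad
I_r(G)=\mathbb E[a\,\omega_r(U)].
\tag{1}
$$

*The value $I_r(G)$ is continuous in $r$ and weakly continuous in $G$. Unless $G$ is a point mass,*

$$
\max\{(\mathbb Ea)^2,\ S_r(\hat a,G)\}<I_r(G)<I_0(G).
$$

Whenever compliance varies, the optimal rule therefore improves on both the source population and posterior-mean weighting. It also falls short of what Kish's formula promises.

## 4 Oracle minimax constants

In this section the weighting rule may depend on $G$. Let $\Omega$ be the set of positive $C^2$ functions whose derivative has compact support.

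**Algorithm 1 (Leave-one-out score inversion).** The inputs are a positive rule $\omega$ and a number $\beta>0$.

1. Put $m=\lfloor\bar m-\bar m^{2/3}\rfloor$. If some cell has fewer than $m$ records, return $\hat w\equiv1$ and $C=\Theta$. Otherwise keep the first $m$ records $(A_{xi},B_{xi})$ of each cell.

2. Set
$$
U_x=\frac1{\sqrt m}\sum_iA_{xi},\qquad
\omega_{xi}=\omega\Big(U_x-\frac{A_{xi}}{\sqrt m}\Big),\qquad
\bar\omega_x=\frac1m\sum_i\omega_{xi},
$$
and choose the target $\hat w_x\propto\bar\omega_x$.

3. Compute $\hat A=\frac1{k\sqrt m}\sum_{x,i}\omega_{xi}A_{xi}$ and $\hat B=\frac1{k\sqrt m}\sum_{x,i}\omega_{xi}B_{xi}$.

4. In cell $x$, let $\hat\sigma_x^2(\vartheta)$ be the sample variance of $B-\vartheta A$, and let $\hat\gamma_x(\vartheta)$ be its sample covariance with $A$. Put
$$
\hat v(\vartheta)=\frac1k\sum_x\Big\{(\hat\sigma_x^2(\vartheta)+\beta)\,\omega(U_x)^2+\hat\gamma_x(\vartheta)^2\omega'(U_x)^2\Big\}.
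$$

5. Return $C=\Theta$ if $\hat A<k^{-1/4}$. Otherwise return
$$
C=\big\{\vartheta\in\Theta:\ \sqrt k\,|\hat B-\vartheta\hat A|\le z\sqrt{\hat v(\vartheta)}\big\}.
$$

The first part of the lower bound requires no smoothness, symmetry or dispersion condition on the selected target.

**Theorem 2 (Lower frontier).**

*(a) Every honest outcome-blind procedure satisfies*

$$
\liminf_nR_n\ge\sup_{G\in\mathcal G}\frac{2z\sigma}{\sqrt{I_r(G)}}.
$$

*(b) Suppose its target is given by steps 1–2 of Algorithm 1, for a positive $C^2$ rule with $\omega,\omega',\omega''$ bounded. Then, however $C$ is constructed, the bound holds with $S_r(\omega,G)$ in place of $I_r(G)$.*

The laws used in the proof have cell effects within an arbitrarily small fixed distance of one constant. Large effect heterogeneity is not needed for the derivative term to bind.

**Theorem 3 (Score inversion).** *For $\omega\in\Omega$ and $\beta>0$, Algorithm 1 is honest and outcome-blind. Uniformly over the evaluation class,*

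$$
\sqrt k\,\mathbb E_P\lambda(C)\le2z\sqrt{\frac{\sigma^2+\beta}{S_r(\omega,G_n(P))}}+o(1).
$$

Since $\beta$ is arbitrary, Theorems 2(b) and 3 identify $kS_r$ as the exact effective strength of each rule in $\Omega$.

## 5 Cell weight learning

The optimal rule depends on $G$, which is unknown. A vanishing fraction of the cells is enough to learn it.

Fix a sequence $\omega^{(1)},\omega^{(2)},\dots$ that is dense in $\Omega$ for the norm $\|\omega\|_\infty+\|\omega'\|_\infty$. After step 1 of Algorithm 1, draw $\lceil k^{2/3}\rceil$ pilot cells at random. Using those cells only, choose the rule among $\omega^{(1)},\dots,\omega^{(J)}$ that maximizes

$$
\frac{\hat A^2}{\text{average of }\ \omega(U_x)^2+r^2\omega'(U_x)^2}.
$$

Give the pilot cells weight zero. Run steps 2–5 on the other cells, with the chosen rule and $\beta=1/J$.

**Theorem 4 (Sample-only attainment).** *If $J=J_n\to\infty$ slowly enough, this procedure is honest and outcome-blind, and it attains the bound of Theorem 2(a) simultaneously for every $M$ and $\mathcal G$. Consequently, with the infimum taken over honest outcome-blind procedures,*

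$$
\boxed{\ \inf\ \limsup_nR_n=\sup_{G\in\mathcal G}\frac{2z\sigma}{\sqrt{I_r(G)}}\ }
$$

For unrestricted outcomes, the minimax length near $G$ is therefore $4z/\sqrt{kI_1(G)}$. The procedure takes $r$ as an input, but its coverage holds whichever value is supplied.

## 6 Discussion and limitations

The strict inequalities in Theorem 1 can be arbitrarily large gaps, even with two kinds of cell.

**Theorem 5 (Cost of the standard weights).** *Fix $r\in(0,1]$, and let $G_{q,b}=(1-q)\delta_0+q\delta_b$. Each of the ratios*

$$
\frac{\sup_{\omega\text{ affine}}S_r(\omega,G_{q,b})}{I_r(G_{q,b})},\qquad
\frac{S_r(\hat a,G_{q,b})}{I_r(G_{q,b})},\qquad
\frac{I_r(G_{q,b})}{I_0(G_{q,b})}
$$

*has infimum zero over $q\in(0,1)$ and $b>0$. Moreover, for every $r\in[0,1]$,*

$$
\lim_{q\downarrow0}q^{-2}I_r(G_{q,b})=\sum_{j\ge0}\frac{b^{2j+2}}{j!\,(1+r^2j)}.
\tag{2}
$$

For $r=1$ and rare responsive cells, the strengths compare as follows.

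| Weights | Limit of strength divided by $q^2$ | Value at $b=2$ |
|---|---|---|
| Source population | $b^2$ | 4 |
| Best affine rule | $b^2+b^4/2$ | 12 |
| Optimal rule | $e^{b^2}-1$ | 53.6 |
| Posterior mean, scored by the uncorrected Kish formula | $b^2e^{b^2}$ | 218.4 |

In this example the optimal target gives a set less than half as long as the best affine rule does. By Theorem 2, the last row cannot be attained honestly.

### 6.1 Limitations and future work

The reported effect belongs to the selected population. When one particular population is of interest, the fixed-target analysis remains the relevant one.

The results are first-order limits without a rate of convergence. They assume uniform cells and balanced assignment, and they measure length at bounded standardized first stages. Targets chosen with the help of outcomes fall outside the lower bound. Continuous covariates and unknown propensities are not treated.

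# Appendices

## A Auxiliary arguments and verification note

The first lemma reduces the design to equal cell counts.

**Lemma 1 (Equal counts).** *With probability $1-o(k^{-1/2})$, every cell count lies between $m_-=\lfloor\bar m-\bar m^{2/3}\rfloor$ and $m_+=\lceil\bar m+\bar m^{2/3}\rceil$.*

*Proof.* Chernoff's inequality bounds the failure probability by $2k\exp(-\bar m^{1/3}/3)$. Assumption 2 gives $\bar m^{1/3}/\log k\to\infty$. ∎

For upper bounds we may therefore assume $m_-$ independent records per cell. For lower bounds we may supply $m_+$ records per cell, since a procedure can draw the labels $X_1,\dots,X_n$ itself and use the records in order. It returns $(1,\Theta)$ if they run out. This preserves outcome-blindness and honesty, and changes $R_n$ by $o(1)$.

The next lemma is the source of the derivative term.

**Lemma 2 (Leave-one-out moments).** *Let $\omega\in\Omega$ and $W=c_1A+c_2B$ with $|c_1|,|c_2|\le1$. In any cell, put $e=m^{-1/2}\sum_i\omega_{xi}(W_i-\mathbb EW)$. Uniformly over $\mathcal N_n$, we have $\mathbb Ee=0$, $\mathbb Ee^4=O(1)$, and*

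$$
\mathbb Ee^2=\operatorname{Var}(W)\,\mathbb E\omega(U_x)^2+\operatorname{Cov}(A,W)^2\,\mathbb E\omega'(U_x)^2+O(m^{-1/2}).
\tag{3}
$$

*Also $m\Delta_D(x)^2\operatorname{Var}(\bar\omega_x)=O(1)$.*

*Proof.* The mean is zero because $\omega_{xi}$ is independent of record $i$. Since $\omega_{xi}=\omega(U_x)+O(m^{-1/2})$,

$$
e=\omega(U_x)\,m^{-1/2}\sum_i(W_i-\mathbb EW)+O(1),
$$

which bounds the fourth moment. The diagonal terms of $\mathbb Ee^2$ give the first term of (3).

For the off-diagonal terms, condition on $A_3,\dots,A_m$. Then $\omega_{x1}=c+dA_2$ and $\omega_{x2}=c+dA_1$, where $d=m^{-1/2}\omega'(U_x)+O(m^{-1})$. The conditional mean of the product of summands 1 and 2 factorizes as $d^2\operatorname{Cov}(A,W)^2$. Summing over ordered pairs and dividing by $m$ gives the second term.

Finally, $\omega$ is constant on some $[L,\infty)$ with $L\ge0$, and $\bar\omega_x$ equals that constant unless $U_x<L+1$. The variable $U_x$ has mean $\sqrt m\,\Delta_D(x)$ and variance at most one. If the mean exceeds $2L+2$, Chebyshev's inequality bounds the probability of that event by $4/(m\Delta_D(x)^2)$. Otherwise the last claim is immediate. ∎

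For the lower bound, fix $\theta_0\in(-\bar\tau,0)$ and $\rho_0\in(0,\bar\rho)$. Put

$$
\gamma_0=\rho_0-\theta_0,\qquad \sigma_0^2=1-2\theta_0\rho_0+\theta_0^2,\qquad
\Sigma=\begin{pmatrix}1&\gamma_0\\ \gamma_0&\sigma_0^2\end{pmatrix}.
$$

Then $\det\Sigma=1-\rho_0^2>0$.

**Definition 5 (Witness cell).** *For parameters $(a,g)$, put $p=a/\sqrt{\bar m}$ and $y=(g-\gamma_0a)/\sqrt{\bar m}$. The witness cell has $Z$ independent of $(A,B)\in\{\pm1\}^2$, with*

$$
\mathbb EA=p,\qquad\mathbb E[B\mid A]=\rho_0A+y.
$$

*Its Gaussian counterpart is $(U,V)\sim N((a,g),\Sigma)$.*

The witness cell has $\Delta_D=p$, $\Delta_Y=(\theta_0a+g)/\sqrt{\bar m}$ and $\mathbb E[AB]=\rho_0+py$.

**Lemma 3 (Witness cells).** *Let $(a,g)$ range over a compact set on which $a>0$ and $|\theta_0a+g|\le a$.*

1. *For large $n$, every witness cell arises from a law satisfying Assumption 1.*

2. *Give $(a,g)$ a fixed prior, and draw $m\sim\bar m$ records. Put $U_m=m^{-1/2}\sum A_i$ and $V_m=m^{-1/2}\sum(B_i-\theta_0A_i)$. Then $(U_m,V_m)\Rightarrow(U,V)$. The posterior mean of any bounded function of $(a,g)$ differs by $o_P(1)$ from its Gaussian posterior mean evaluated at $(U_m,V_m)$. The same holds for the $A$-records alone, with $U_m$.*

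*Proof.* For each sign $j=\pm1$, take a mass $(p+j\Delta_Y)/2$ of compliers. Add always-takers and never-takers, each with mass $P(A=-1,B=-j)$. Give all three groups the outcomes $2Y(d)-1=j(2d-1)$, so that $B=jA$. For either value of $Z$, exactly one noncomplier group has $A=-1$. Since

$$
P(A=1,B=j)-P(A=-1,B=-j)=(p+j\Delta_Y)/2,
$$

this reproduces the witness law.

For the second part, the one-record likelihood ratio against $(a,g)=(0,0)$ is

$$
(1+pA)\Big(1+y\,\frac{B-\rho_0A}{1-\rho_0^2}\Big).
$$

Taylor expansion and the law of large numbers show that, uniformly on the compact set, the cell's log likelihood ratio is

$$
aU_m-\frac{a^2}2+\frac{(g-\gamma_0a)(V_m-\gamma_0U_m)-(g-\gamma_0a)^2/2}{1-\rho_0^2}+o_P(1).
$$

This is the Gaussian log likelihood ratio, and its first two terms are that of $U$ alone. Bayes' formula and the central limit theorem finish the proof. ∎

Call $G$ *regular* if it is supported in some $[a_-,M]$ with $a_->0$ and dominates a positive multiple of Lebesgue measure on some interval. Regular laws are weakly dense. Let $\chi_\epsilon$ be the law with density $\epsilon^{-1}\cos^2(\pi g/(2\epsilon))$ on $[-\epsilon,\epsilon]$. Its Fisher information for location is $\pi^2/\epsilon^2$.

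**Lemma 4 (Least-favorable heterogeneity).** *Let $G$ be regular. Let $\omega\in C^2$ have $\omega,\omega'$ bounded and $\omega''$ of at most linear growth. Put*

$$
\mathcal T\omega=\sigma_0^2\omega-\gamma_0^2\frac{(f\omega')'}f,\qquad
\mathcal I=\mathbb E[\omega\,\mathcal T\omega]=\sigma_0^2\,\mathbb E\omega^2+\gamma_0^2\,\mathbb E\omega'^2 .
$$

*For every $\eta>0$, there are $\epsilon\in(0,\eta)$ and a bounded function $s(a,g)$ such that, in the Gaussian model with prior $G\otimes\chi_\epsilon$,*

$$
\mathbb Es=0,\qquad
\mathbb E\big(\mathbb E[s\mid U,V]\big)^2\le\mathcal I+\eta,\qquad
\big\|\mathbb E[sg\mid U]-\mathcal T\omega(U)\big\|_2\le\eta .
\tag{4}
$$

*Proof.* **1. The ideal score.** Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density, and put $\partial=\gamma_0\partial_u+\sigma_0^2\partial_v$. Then $\partial\varphi_\Sigma=-v\varphi_\Sigma$. Hence, for any compactly supported signed measure $\nu$ in $(a,g)$,

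$$
(g\nu)*\varphi_\Sigma=(v+\partial)(\nu*\varphi_\Sigma).
\tag{5}
$$

In steps 1 and 2, expectations refer to the density $f_0=(G\otimes\delta_0)*\varphi_\Sigma$. By (5), $(v+\partial)f_0=0$. Define

$$
H(u,v)=v\,\omega(u)-\gamma_0\,\omega'(u).
$$

Integration by parts gives $\mathbb E[H\psi]=\mathbb E[\omega\,\partial\psi]$ for $\psi=1$ and $\psi=H$. We also have

$$
\partial H=\sigma_0^2\omega+\gamma_0v\omega'-\gamma_0^2\omega'',\qquad
\mathbb E[V\mid U]=-\gamma_0f'(U)/f(U).
$$

Therefore

$$
\mathbb EH=0,\qquad \mathbb E[\partial H\mid U]=\mathcal T\omega,\qquad \mathbb EH^2=\mathcal I .
\tag{6}
$$

**2. Polynomial approximation.** Let $a_*$ be the midpoint of the interval in the definition of regularity. Put $\varphi_*(u,v)=\varphi_\Sigma(u-a_*,v)$ and $L=f_0/\varphi_*$. Then $\partial L=0$. For an affine function $l$ and a constant $c$,

$$
L=\int\exp\{(a-a_*)\,l(u,v)-c(a-a_*)^2\}\,dG(a).
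$$

Pairing points placed symmetrically about $a_*$ shows that $\inf L>0$.

The function $HL$ and its gradient grow at most exponentially. Its Hermite truncations $Q$ therefore converge to it in the Sobolev space $W^{1,2}(\varphi_*)$, and $\int Q\varphi_*=\mathbb EH=0$. Because $\inf L>0$ and $\partial L=0$,

$$
Q/L\to H,\qquad(\partial Q)/L\to\partial H\qquad\text{in }L^2(f_0).
$$

By (6), we can fix $Q$ with $\mathbb E(Q/L)^2<\mathcal I+\eta$ and $\|\mathbb E[(\partial Q)/L\mid U]-\mathcal T\omega\|_2<\eta$.

**3. Realization by a prior.** There is a constant-coefficient differential operator $\mathcal Q$ with $\mathcal Q\varphi_*=Q\varphi_*$. It has no constant term, since $\int Q\varphi_*=0$. Let $\psi_\epsilon$ be a smooth probability density supported within distance $\epsilon/2$ of $(a_*,0)$, and put $\nu_\epsilon=\mathcal Q\psi_\epsilon$. This signed measure has total mass zero. For small $\epsilon$, it has a bounded density $s$ with respect to $G\otimes\chi_\epsilon$.

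As $\epsilon\to0$, using (5) for the second limit,

$$
\nu_\epsilon*\varphi_\Sigma\to Q\varphi_*,\qquad
(g\nu_\epsilon)*\varphi_\Sigma\to(\partial Q)\varphi_*,\qquad
(G\otimes\chi_\epsilon)*\varphi_\Sigma\to f_0
$$

pointwise. Moving $\mathcal Q$ onto $\varphi_\Sigma$ shows that the first two functions are bounded in absolute value by $c_1e^{c_1(|u|+|v|)}\varphi_*$, uniformly in small $\epsilon$. The third is at least $c_1^{-1}e^{-c_1(|u|+|v|)}\varphi_*$. The marginal density of $U$ is $f$ for every $\epsilon$. Dominated convergence gives

$$
\mathbb E(\mathbb E[s\mid U,V])^2\to\int (Q/L)^2f_0,
$$

and $\mathbb E[sg\mid U]$ converges in $L^2(f)$ to the conditional mean of $(\partial Q)/L$ from step 2. A small $\epsilon$ therefore gives (4). ∎

### A.1 Verification note

The proofs have not been machine-checked. Their external inputs are standard limit theorems, the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, elementary Hilbert space theory, and convergence of Hermite expansions in the Gaussian Sobolev space $W^{1,2}$.

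## B Proofs of the main results

### Proof of Theorem 1

The admissible functions form a Hilbert space with squared norm $\|\omega\|^2=\mathbb E[\omega^2+r^2\omega'^2]$. Let $\omega_r$ be the Riesz representer of $\omega\mapsto\mathbb E[\hat a\omega]$. It uniquely maximizes $2\mathbb E[a\omega]-\|\omega\|^2$, and it maximizes $S_r$ uniquely up to scale. Both maxima equal $\mathbb E[a\omega_r]$. Equivalently, $\omega_r$ is the unique minimizer of the stated functional. Clipping to $[0,M]$ cannot increase that functional, so $0\le\omega_r\le M$.

Testing the representer identity against functions with compactly supported derivative gives

$$
r^2f(u)\,\omega_r'(u)=\int_{-\infty}^u(\omega_r-\hat a)f=-\int_u^\infty(\omega_r-\hat a)f .
$$

This proves smoothness and (1). The smaller tail of $f$ at $u$, divided by $f(u)$, is bounded by a constant depending only on $M$. Outside $[0,M]$ this follows from the normal Mills ratio, and inside it follows from $f\ge\varphi(M)$. Hence $|\omega_r'|\le c_M/r^2$. Since $f'/f=\hat a-u$, equation (1) also shows that $\omega_r''$ grows at most linearly.

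It follows that $I_r(G)$ is the supremum, over $0\le\omega\le M$ and $|\omega'|\le c_M/r^2$, of

$$
\int\mathbb E\big[2a\,\omega(a+\xi)-\omega(a+\xi)^2-r^2\omega'(a+\xi)^2\big]\,dG(a).
$$

The integrands are uniformly Lipschitz in $a\in[0,M]$, so $I_r$ is weakly continuous. Continuity in $r$ follows from $I_r\le I_{r'}\le(r/r')^2I_r$ for $0<r'\le r$.

Suppose $G$ is not a point mass. Then $\hat a'=\operatorname{Var}(a\mid U)>0$, so (1) shows that $\omega_r$ is not constant. This gives $I_r>(\mathbb Ea)^2$ and $I_r<S_0(\omega_r,G)\le I_0$. If $\omega_r$ were proportional to $\hat a$, then $\mathbb E\omega_r=\mathbb E\hat a$ would force equality. The formula for $\omega_r'$ would then give $\hat a'=0$, a contradiction. ∎

### Proof of Theorem 2

Fix $\theta_0,\rho_0$ as in Appendix A and a regular $G\in\mathcal G$. Put $r_0=\gamma_0/\sigma_0$. We apply Lemma 4 to the following function.

- In case (a), take $\omega=\omega_{r_0}/\sigma_0^2$. Then $\mathcal T\omega=\hat a$ and $\mathcal I=I_{r_0}(G)/\sigma_0^2$.
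- In case (b), rescale the given rule so that $\mathbb E[\omega\,\mathcal T\omega]=\mathbb E[\omega\hat a]$. Then $\mathcal I=S_{r_0}(\omega,G)/\sigma_0^2$.

Let $\ell=\liminf R_n$, which we may assume finite. It suffices to prove $\ell\ge2z/\sqrt{\mathcal I}$. The theorem then follows by continuity, on letting $(\theta_0,\rho_0)\to(-\bar\tau,\bar\rho)$ and using the density of regular laws.

Fix $\delta\in(0,1)$. We choose constants in the order $K,\kappa_0,\eta,\kappa_1$, and then let $n\to\infty$. We always take $\eta\le\min\{\delta,(\bar\tau-|\theta_0|)a_-/2\}$, and Lemma 4 supplies $\epsilon$ and $s$.

**1. Priors.** Use $m_+$ records per cell. For $|h|\le K$, let $\mathbb P_h$ be the joint law under which the $(a_x,g_x)$ are independent with law

$$
(1+hs/\sqrt k)\,(G\otimes\chi_\epsilon),
$$

and the records come from the corresponding witness cells. All estimates below are uniform in $|h|\le K$. Put

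$$
T=\sqrt k\,(\theta(\hat w)-\theta_0)=\sqrt k\,\frac{\sum_x\hat w_xg_x}{\sum_x\hat w_xa_x},\qquad
C^*=\sqrt k\,(C-\theta_0),\qquad\hat\kappa=\kappa(\hat w).
$$

Let $\mathcal F$ be generated by the $(Z,A)$-records and the randomization. The target is $\mathcal F$-measurable. In particular, the $\mathbb P_0$-law of $\hat\kappa$ depends on neither $\epsilon$ nor $s$. Before choosing any constants, pass to a subsequence along which $R_n\to\ell$ and this law converges on $[1,\infty]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the sampled law belongs to the evaluation class except with probability exponentially small in $k$. Thus

$$
\mathbb E_h\lambda(C^*)\le\ell+o(1).
\tag{7}
$$

**2. Smoothing the confidence set.** For $|t|\le\delta$, replace each $g_x$ by $g_x+ta_x/\sqrt k$. For large $n$ the new law is in $\mathcal N_n$, and $T$ becomes $T+t$ for every target. Each conditional mean of $B$ moves by at most $\delta M/\sqrt n$ and stays away from $\pm1$. The Kullback–Leibler divergence between the two data laws is therefore $O(\delta^2)$. Their total variation distance is at most $c_0\delta$, where $c_0$ depends only on $M$ and $\rho_0$.

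Define

$$
F(t)=\frac{\lambda(C^*\cap[t-\delta,t+\delta])}{2\delta}.
$$

This function takes values in $[0,1]$, is $1/(2\delta)$-Lipschitz, and has integral $\lambda(C^*)$. Apply honesty at the shifted laws, and average over $t$ and the prior. This gives

$$
\mathbb E_hF(T)\ge1-\alpha-c_0\delta-o(1).
\tag{8}
$$

**3. The information about $h$.** The likelihood ratio of the data under $\mathbb P_h$ against $\mathbb P_0$ is

$$
L_h=\prod_x(1+hH_x/\sqrt k),\qquad H_x=\mathbb E_0[s(a_x,g_x)\mid\text{records of cell }x].
$$

The $H_x$ are bounded, centered, independent and identically distributed. By Lemma 3 and (4), their variance tends to some $\mathcal I'\le\mathcal I+\delta$. Hence $(L_h)_{|h|\le K}$ converges in law, in the uniform norm, to the likelihood process of a normal location experiment with information $\mathcal I'$. Also

$$
\limsup_n\ \sup_{|h|\le K}\mathbb E_0L_h^2\le e^{K^2(\mathcal I+1)}.
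\tag{9}
$$

Give $h$ the uniform prior on $[-K,K]$, and let $\pi_n$ be its posterior density. Put $c=\sqrt{\mathcal I+\delta}\,\varphi(z)$. Since $F\pi_n\le cF+(\pi_n-c)_+$, (7) gives

$$
\frac1{2K}\int_{-K}^K\mathbb E_hF(h)\,dh\le c\ell+\mathbb E\int(\pi_n-c)_++o(1).
$$

The last expectation is the $\mathbb P_0$-mean of a continuous functional of $(L_h)$, bounded by $(2K)^{-1}\int L_h\,dh$. By (9), it converges to its value in the normal experiment. By Jensen's inequality, that value can only increase when the information is raised to $\mathcal I+\delta$.

In the normal experiment, the posterior is a normal density truncated to $[-K,K]$. As $K\to\infty$, the expected $L^1$ effect of truncation vanishes. For the untruncated density with information $\mathcal I+\delta$, the integral is $1-\alpha-2z\varphi(z)$. We may therefore choose $K$, depending only on $\mathcal I,\alpha,\delta$, so that

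$$
\frac1{2K}\int_{-K}^K\mathbb E_hF(h)\,dh\le c\ell+1-\alpha-2z\varphi(z)+\delta+o(1).
\tag{10}
$$

It remains to replace $T$ by $h$ in (8). We treat three ranges of $\hat\kappa$.

**4. Intermediate dispersion.** The limiting mass of $[\kappa_0,\infty)$ under the $\mathbb P_0$-law of $\hat\kappa$ tends to zero as $\kappa_0\to\infty$. This interval excludes any atom at infinity. By Cauchy–Schwarz and (9), we can choose $\kappa_0$, independently of $\eta$, so that for every finite $\kappa_1$,

$$
\mathbb P_h(\kappa_0\le\hat\kappa\le\kappa_1)\le\delta+o(1).
\tag{11}
$$

In case (b), also take $\kappa_0\ge\mathbb E\omega^2/(\mathbb E\omega)^2$.

**5. Bounded dispersion.** Put $d_x=\mathbb E_0[s(a_x,g_x)g_x-a_x\mid\mathcal F]$. This is a bounded function of the $A$-records of cell $x$. We claim that

$$
\mathbb E_h\Big[\Big|\frac1k\sum_x\hat w_xd_x\Big|;\ \hat\kappa\le\kappa_0\Big]\le\sqrt{\kappa_0}\,\eta+o(1).
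\tag{12}
$$

The law of one cell under $\mathbb P_h$ is within $O(k^{-1/2})$ of its law under $\mathbb P_0$ in total variation. In case (a), Lemma 3 and (4) give $\mathbb E_hd_x^2\le\eta^2+o(1)$, so (12) follows from Cauchy–Schwarz. In case (b), the average in (12) is bounded, and it converges in probability to

$$
\frac{\mathbb E\big[\omega\,(\mathbb E[sg\mid U]-\hat a)\big]}{\mathbb E\omega}
=\frac{\mathbb E\big[\omega\,(\mathbb E[sg\mid U]-\mathcal T\omega)\big]}{\mathbb E\omega}.
$$

By (4), this is at most $\sqrt{\kappa_0}\,\eta$ in absolute value.

Now write

$$
T-h=\frac{k^{-1/2}\sum_x\hat w_x\,(g_x-ha_x/\sqrt k)}{k^{-1}\sum_x\hat w_xa_x}.
$$

The denominator is at least $a_-$. Given $\mathcal F$, the pairs $(a_x,g_x)$ are independent. Since $\mathbb E_0[g_x\mid\mathcal F]=0$, Bayes' formula gives

$$
\mathbb E_h[g_x-ha_x/\sqrt k\mid\mathcal F]=hd_x/\sqrt k+O(1/k).
$$

The conditional standard deviation of the numerator is at most $\sqrt{\hat\kappa}\,(\epsilon+KM/\sqrt k)$. Together with (12) and $\epsilon<\eta$, this yields

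$$
\mathbb E_h[|T-h|;\ \hat\kappa\le\kappa_0]\le\sqrt{\kappa_0}\,(K+1)\eta/a_-+o(1).
$$

Choose $\eta$ so that the leading term is at most $2\delta^2$. The Lipschitz bound on $F$ then gives

$$
\mathbb E_h[F(T);\ \hat\kappa\le\kappa_0]\le\mathbb E_hF(h)+\delta+o(1).
\tag{13}
$$

**6. Large dispersion.** Put $\Lambda=(\ell+1)/\delta$ and $E=\{\lambda(C^*)\le\Lambda\}$. By (7), $\mathbb P_h(E^c)\le\delta$ for large $n$.

Under $\mathbb P_0$, condition on $\mathcal F$ and all the $a_x$. The pairs $(g_x,(B_{xi})_i)$ are then independent. Let $\zeta_x$ be the derivative in $g_x$ of the log density of such a pair. The $\zeta_x$ are independent and centered, with variance at most

$$
\frac{\pi^2}{\epsilon^2}+\frac{1+o(1)}{1-\rho_0^2}\le N^2
$$

for a constant $N$.

Put $\Psi(t)=\mathbf 1_E\int_{-\infty}^tF$, so that $0\le\Psi\le\Lambda$. The density of $g_x$ vanishes at $\pm\epsilon$. Integration by parts therefore gives, conditionally,

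$$
\frac{\sqrt k\,\hat w_x}{\sum_{x'}\hat w_{x'}a_{x'}}\,\mathbb E_0[F(T)\mathbf 1_E]=-\mathbb E_0[\Psi(T)\zeta_x].
$$

Multiply by $\hat w_x$ and sum over $x$. The left side becomes at least $\sqrt k\,\hat\kappa M^{-1}\mathbb E_0[F(T)\mathbf 1_E]$. The right side becomes at most $\Lambda N\sqrt{k\hat\kappa}$. Removing the conditioning,

$$
\mathbb E_0[F(T);\ E,\ \hat\kappa>\kappa_1]\le\Lambda NM/\sqrt{\kappa_1}.
$$

The likelihood ratio of $\mathbb P_h$ against $\mathbb P_0$, including the latent parameters, has second moment at most $\exp(K^2\|s\|_\infty^2)$. By Cauchy–Schwarz and $F^2\le F$, a large $\kappa_1$ gives

$$
\mathbb E_h[F(T);\ \hat\kappa>\kappa_1]\le2\delta+o(1).
\tag{14}
$$

**7. Conclusion.** Equations (8), (11), (13) and (14) give

$$
\mathbb E_hF(h)\ge1-\alpha-(c_0+4)\delta-o(1).
$$

Comparison with (10) yields

$$
\sqrt{\mathcal I+\delta}\ \varphi(z)\,\ell\ge2z\varphi(z)-(c_0+5)\delta .
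$$

Let $\delta\downarrow0$. ∎

### Proof of Theorem 3

The target uses only the labels and the $A$-records, so it is outcome-blind. By Lemma 1, we may work with $m$ records in each cell. Define

$$
A^\circ=\frac{\sqrt m}k\sum_x\bar\omega_x\Delta_D(x),\qquad
B^\circ=\frac{\sqrt m}k\sum_x\bar\omega_x\Delta_Y(x).
$$

Let $\bar A$ and $\bar B$ be their means, and put $\bar\theta=\bar B/\bar A\in\Theta$. Then $\theta(\hat w)=B^\circ/A^\circ$. By Lemma 2 and independence across cells, each of

$$
\hat A-A^\circ,\qquad \hat B-B^\circ,\qquad A^\circ-\bar A,\qquad B^\circ-\bar B
$$

has second moment $O(1/k)$, uniformly over $\mathcal N_n$.

The function $\hat v$ is a quadratic whose coefficients are averages of bounded independent variables. Hence $\mathbb E\sup_\Theta|\hat v-\mathbb E\hat v|^2=O(1/k)$. Let $e_x(\vartheta)$ be the variable of Lemma 2 for $W=B-\vartheta A$. Within-cell sample moments have $L^1$ error $O(m^{-1/2})$, so (3) gives

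$$
\mathbb E\hat v(\vartheta)=\frac1k\sum_x\mathbb Ee_x(\vartheta)^2+\frac\beta k\sum_x\mathbb E\omega(U_x)^2+O(m^{-1/2}).
\tag{15}
$$

**1. Coverage.** Take any sequence of laws in $\mathcal N_n$, and argue along subsequences. If $\bar A\le k^{-1/3}$, then $\hat A<k^{-1/4}$ with probability tending to one, in which case $C=\Theta$.

Otherwise $\theta(\hat w)-\bar\theta=O_P(k^{-1/6})$, and

$$
\sqrt k\,\{\hat B-\theta(\hat w)\hat A\}
=\sqrt k\,\{\hat B-B^\circ-\theta(\hat w)(\hat A-A^\circ)\}
=\frac1{\sqrt k}\sum_xe_x(\bar\theta)+o_P(1).
$$

Along a further subsequence, the variance of the last sum tends to some $v\ge0$. The summands have bounded fourth moments, so the limit law is $N(0,v)$. By (15),

$$
\hat v(\theta(\hat w))\ge v+\beta\inf\omega^2-o_P(1).
$$

Since $\inf\omega>0$, the limiting coverage is at least $1-\alpha$.

**2. Length.** On the evaluation class, $|\bar\theta|\le\bar\tau$. In every cell,

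$$
\operatorname{Var}(B-\bar\theta A)\le1-2\bar\theta\rho_x+\bar\theta^2\le\sigma^2,\qquad
|\operatorname{Cov}(A,B-\bar\theta A)|\le r\sigma+O(1/m).
$$

The central limit theorem for $U_x$ holds uniformly in $a_x\in[0,M]$. With expectations on the right taken under $G=G_n(P)$, it gives

$$
\bar A=\mathbb E[a\omega]+o(1),\qquad
\mathbb E\hat v(\bar\theta)\le(\sigma^2+\beta)\,\mathbb E[\omega^2+r^2\omega'^2]+o(1).
$$

In particular, $\bar A$ is bounded away from zero.

Fix a small $\eta>0$. With probability $1-O(1/k)$, the quantities $\hat A$, $\hat B$ and $\hat v(\cdot)$ are within $\eta$ of their means. On this event, every $\vartheta\in C$ is within $O(\eta)+o(1)$ of $\bar\theta$, and so

$$
\sqrt k\,\lambda(C)\le\frac{2z\sqrt{\mathbb E\hat v(\bar\theta)}}{\bar A}+O(\eta)+o(1).
$$

The complementary event contributes $O(k^{-1/2})$ to $\sqrt k\,\mathbb E\lambda(C)$, because $\lambda(C)\le2$. Let $\eta\downarrow0$. ∎

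### Proof of Theorem 4

First fix $J$. The pilot uses no outcomes. Conditional on the pilot, the other cells are independent and the rule is one of finitely many. The coverage proof of Theorem 3 needs only that the number of cells and $m$ diverge, so the procedure is honest.

Consider laws with $\max_xa_x\le J$ and $k^{-1}\sum_xa_x\ge1/J$. The cellwise terms in the pilot averages have bounded second moments. Apply Chebyshev's inequality to the random choice of cells and to their records. For any fixed tolerance, the following quantities are within that tolerance of $S_r(\omega^{(j)},G_n(P))$ for all $j\le J$, except with probability $O(k^{-2/3})$:

- the pilot criterion for $\omega^{(j)}$;
- the value $S_r(\omega^{(j)},G')$, where $G'$ is the empirical law of $a_x$ over the other cells.

Since $k^{-2/3}=o(k^{-1/2})$, the length bound of Theorem 3 gives

$$
\sqrt k\,\mathbb E_P\lambda(C)\le2z\sqrt{\frac{\sigma^2+1/J}{\max_{j\le J}S_r(\omega^{(j)},G_n(P))}}+o(1),
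\tag{16}
$$

uniformly over those laws that also satisfy the outcome bounds of Definition 3.

Choose an increasing sequence $n_J$ such that, for $n\ge n_J$, the coverage deficit and the remainder in (16) are at most $1/J$. Use $J$ for $n_J\le n<n_{J+1}$. This choice does not involve $M$ or $\mathcal G$.

Next, $\sup_{\omega\in\Omega}S_r(\omega,G)=I_r(G)$. To see this, let $\psi_L$ be a smooth function that equals the identity on $[-L,L]$ and has compactly supported derivative with values in $[0,1]$. Then $\omega_r\circ\psi_L+1/L\in\Omega$, and Theorem 1 and dominated convergence apply as $L\to\infty$.

Hence $\max_{j\le J}S_r(\omega^{(j)},G)$ increases to $I_r(G)$. All these functions are continuous on the compact space of laws on $[0,M]$, so the convergence is uniform by Dini's theorem. On $\mathcal G$, $I_r(G)\ge(\mathbb Ea)^2$ is bounded away from zero. Equation (16) gives the upper bound, and Theorem 2(a) gives equality. ∎

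### Proof of Theorem 5

Expand $\omega$ in orthonormal Hermite polynomials, with coefficients $c_j$. Under $G_{q,b}$,

$$
\mathbb E[a\omega]=qb\sum_j\frac{c_jb^j}{\sqrt{j!}},\qquad
\mathbb E[\omega^2+r^2\omega'^2]\ge(1-q)\sum_j(1+r^2j)c_j^2 .
$$

Cauchy–Schwarz gives the upper bound in (2). For the lower bound, take the polynomial with $c_j=b^j/\{\sqrt{j!}\,(1+r^2j)\}$ for $j\le J$. Let $q\to0$ and then $J\to\infty$.

The limit of the third ratio is therefore $\mathbb E(1+r^2N)^{-1}$, where $N$ is Poisson with mean $b^2$. This tends to zero as $b\to\infty$.

For affine rules, the functions $1$ and $u-\mathbb Ea$ are orthogonal for the inner product in the proof of Theorem 1. Hence

$$
\sup_{\omega\text{ affine}}S_r(\omega,G)=(\mathbb Ea)^2+\frac{\operatorname{Var}(a)^2}{1+r^2+\operatorname{Var}(a)}.
$$

After division by $q^2$, this converges to the first two terms of (2). Their share of the sum tends to zero as $b\to\infty$.

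For the second ratio, take $b\ge1$ and $q/(1-q)=e^{-b^2/2}$. Then $\hat a(u)=b/(1+e^{-b(u-b)})$. On $|u-b|\le1/b$, its derivative is at least a constant multiple of $b^2$. Thus $\mathbb E\hat a'^2\ge cqb^3$ for an absolute constant $c>0$. Since $\mathbb E[a\hat a]\le qb^2$,

$$
S_r(\hat a,G_{q,b})\le\frac{qb}{cr^2}.
$$

On the other hand, $f(u)\le2q\varphi(u-b)$ for $u\ge b$. The rule $\omega(u)=(u-b)_+$ therefore has $\mathbb E[a\omega]=qb\varphi(0)$ and $\mathbb E[\omega^2+r^2\omega'^2]\le2q$. This gives $I_r(G_{q,b})\ge qb^2\varphi(0)^2/2$, so the second ratio is $O(1/b)$. ∎
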